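\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PN}{P_{\mathrm N}}
\newcommand{\PA}{P_{\mathrm A}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\un}{\mathrm{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Tradeoff between Memory and Error Exponent in Outlier Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
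\maketitle

\begin{abstract}
We determine how much detection performance an outlier hypothesis test must lose when its memory is limited. One observes $M$ sequences over an alphabet of size $k$. A minority follow an anomalous distribution and the others follow a nominal distribution. The two distributions are unknown and have Hellinger distance at least $\eps$. The test reads the symbols as they arrive and keeps $S$ bits. When the number of outliers is unknown, we show that the optimal error exponent of both fixed-length and sequential tests is $\eps^2\min\{1,S/(Mk)\}$, up to one logarithmic factor. When the number of outliers is known to be $t$, we achieve $\eps^2\min\{1,S/M,tS/(Mk)\}$ with a fixed-length test and $\eps^2\min\{1,S/k\}$ with a sequential test, up to the same factor. Our converses match these two rates if $t$ or $k$ is bounded or if $\eps$ is small, and are within a further factor $\min\{t,k\}$ in general. Thus, for a bounded number of outliers, the benefit of sequentiality and the penalty of not knowing that number can each be a factor of order $M$. The converses need no hardness assumption. The main one follows from a new direct sum inequality for the relative entropy between memory states, which remains effective at exponentially small error probabilities.
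\end{abstract}

\section{Introduction}
In outlier hypothesis testing (OHT), one observes $M$ sequences over an alphabet of size $k$. Most are i.i.d.\ from a nominal distribution. The others, called outliers, are i.i.d.\ from an anomalous distribution. Neither distribution is known, and the task is to name the outliers. There are four standard settings, since the number of outliers may be known or unknown and the test may be fixed-length or sequential.

Li, Nitinawarat and Veeravalli~\cite{li2014,li2017}, Zhou, Wei and Hero~\cite{zhou2022}, and Diao and Zhou~\cite{diaozhou} derived error exponents for tests that search over all candidate sets of outliers. Bu, Zou and Veeravalli~\cite{bu} replaced the search by clustering. Diao, Wang and Zhou~\cite{dwz} gave polynomial time tests for all four settings in order to improve the tradeoff between detection performance and complexity. They also compared the exponents of their tests, and found a benefit of sequentiality and a penalty of not knowing the number of outliers.

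However, the results in \cite{bu,dwz} concern particular tests. They do not say how much performance every test of limited complexity must lose, or whether the benefit and the penalty are intrinsic. We answer these questions when complexity is measured by memory. All the above tests store the $M$ empirical distributions, which takes about $Mk$ counters. This is a serious cost when many sequences are monitored at once. We show that a memory of this order is necessary when the number of outliers is unknown, and that a sequential test which knows the number needs far less.

\subsection{Main Contributions}
Table~\ref{tab} summarizes our results for tests with $S$ bits of memory and distributions at Hellinger distance at least $\eps$. With unlimited memory, the optimal exponent is of order $\eps^2$ in all four settings.

\begin{table}[h]
\centering
\caption{Optimal exponent divided by $\eps^2$, up to a factor $O(\log(Mk/\eps))$, under condition \eqref{cond}}
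\label{tab}
\begin{tabular}{llll}
\toprule
Number of outliers & Test & Exponent$/\eps^2$ & Converse matches\\
\midrule
unknown & fixed-length or sequential & $\min\{1,S/(Mk)\}$ & always\\
known, $t$ & fixed-length & $\min\{1,S/M,tS/(Mk)\}$ & $t=O(1)$, $k=O(t)$, or small $\eps$\\
known, $t$ & sequential & $\min\{1,S/k\}$ & $t=O(1)$, $k=O(S)$, or small $\eps$\\
\bottomrule
\end{tabular}
\end{table}

Our main technical contribution is the converse. A test knows neither which of the $M$ sequences is anomalous nor in which of about $k$ directions it deviates. We prove that the two losses multiply, at constant as well as small separation and at every level of reliability (Lemma~\ref{lem:hide}). The proof builds an input process in which every sequence is anomalous, and yet the memory state is distributed exactly as if there were no outlier.

For achievability, we give deterministic polynomial time tests. They visit small parts of the $M\times k$ table of counts in turn and combine the evidence in a single long counter.

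\subsection{Other Related Studies}
Recent low complexity tests for OHT include mean and median based tests~\cite{geiger} and tests for continuous sequences~\cite{zhu}. Kumar, Pote and Scarlett~\cite{kps1,kps2} determined the dependence of the sample size on the alphabet size. None of these works restricts memory.

Testing with finite memory goes back to Hellman and Cover~\cite{hc}; see \cite{survey} for a survey. The closest results to our converse are two sample size bounds at constant error probability. Shamir~\cite{shamir} showed that finding one biased coordinate among $M$ takes $\Omega(M/(S\eps^2))$ vector samples. Diakonikolas \emph{et al.}~\cite{dgkr} showed that testing one sequence for uniformity takes $\Omega(k/(S\eps^2))$ samples, and more in part of the parameter range. Theorem~\ref{th:un} implies that detecting an outlier with error probability $\delta$ takes $\Omega(Mk\log(1/\delta)/(S\eps^2))$ samples per sequence, for every sufficiently small $\delta$. Memory lower bounds for other planted problems were obtained in \cite{garg,mem}.

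We borrow several tools. The perturbations of the uniform distribution are Paninski's~\cite{paninski}. Conditioning on a random subset of variables is in the spirit of the pinning lemma~\cite{montanari,rt}. The converse term $S/M$ adapts the argument of \cite{shamir}, and Appendix~\ref{app:small} adapts the Fisher information method of Barnes, Han and \"Ozg\"ur~\cite{bho}. Our tests use the majority vote of Boyer and Moore~\cite{bm}, the guess and confirm structure of Yamamoto and Itoh~\cite{yi}, and an exponential inequality for symmetric variables~\cite{delapena}.

\subsection*{Notation}
Logarithms are natural, $[a]:=\{1,\ldots,a\}$, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The letters $c,C,C_0,C_1,\ldots$ denote positive absolute constants, and $c,C$ may change from line to line. We write $D(\cdot\|\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, $\ip fP:=\sum_xf(x)P(x)$, and $h(P,Q):=\|\sqrt P-\sqrt Q\|$ for the Hellinger distance. Recall that $h^2$ is jointly convex and that $h(P,Q)^2\le D(P\|Q)$. The type of a sequence is its empirical distribution.

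\section{Problem Formulation and Existing Results}
Fix $M\ge3$, an alphabet $\cX$ of size $k\ge2$, and $\eps\in(0,1/6]$. Let $\cP_\eps$ be the set of pairs $(\PN,\PA)$ of distributions on $\cX$ with $h(\PN,\PA)\ge\eps$. In each time slot, one new symbol arrives from each of the sequences $1,\ldots,M$, in this order. Under the hypothesis $\mathrm H_\cB$, where $\cB\subset[M]$, all symbols are independent, those of the sequences in $\cB$ have distribution $\PA$, and the others have distribution $\PN$. We write $\bP_\cB$ and $\bE_\cB$ for the corresponding probability and expectation.

\begin{definition}
An $S$-bit test has a state that takes at most $2^S$ values. After each symbol, the new state is drawn from a Markov kernel that depends only on the current state, the symbol, and its position in the stream. Some states are absorbing and carry a decision. The stopping time $\tau$ is the slot in which the test first enters such a state. The test is fixed-length if $\tau=n$ always.
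\end{definition}
This definition gives the test unlimited computation, fresh randomness and a free clock. Our converses allow all three. Our tests need none of them.

\subsection{Problem Formulation: Case of Known Number of Outliers}
Fix $t$ with $1\le t<M/2$. The error probability of a test $\Phi$ is
\begin{align}\label{beta}
\beta(\Phi):=\sup_{(\PN,\PA)\in\cP_\eps}\ \max_{|\cB|=t}\ \bP_\cB\{\Phi\ne\mathrm H_\cB\}.
\end{align}
Let $E_\fix(S)$ be the supremum of $-\frac1n\log\beta(\Phi)$ over $S$-bit fixed-length tests. Let $E_\seq(S)$ be the supremum over $S$-bit tests that satisfy $\bE_\cB[\tau]\le n$ for all pairs and sets in \eqref{beta}. We do not take a limit in $n$, because $S$ is held fixed. Our bounds hold uniformly over the range \eqref{cond} below.

\subsection{Problem Formulation: Case of Unknown Number of Outliers}
Fix $T$ with $1\le T<M/2$. Define $E_\fix^\un(S)$ and $E_\seq^\un(S)$ in the same way, with $|\cB|=t$ replaced by $0\le|\cB|\le T$. The hypothesis $\mathrm H_\emptyset$ says that there is no outlier. The error probability now covers misclassification, false reject (deciding $\mathrm H_\emptyset$ wrongly) and false alarm (an error under $\mathrm H_\emptyset$).

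\subsection{Existing Results}
When $t$ and both distributions are known, the optimal fixed-length exponent is twice the Bhattacharyya distance~\cite{li2014}, that is, $-2\log(1-h(\PN,\PA)^2/2)$. This is of order $\eps^2$ when $h(\PN,\PA)=\eps$. The test of \cite{li2014} approaches this exponent as $M\to\infty$ without knowing the distributions. The tests of \cite{bu,dwz} avoid its exhaustive search by comparing types two at a time. Keeping all types takes about $M(k-1)\log_2n$ bits in either case.

\section{Main Results for the Case of Known Number of Outliers}
\subsection{Preliminaries}
Let $\ell:=\log(Mk/\eps)$. Unless stated otherwise, our theorems assume that, for a sufficiently large $C_0$,
\begin{align}\label{cond}
n\ge(Mk/\eps)^{C_0},\qquad S\ge C_0(t\ell+\log n),
\end{align}
with $T$ in place of $t$ when the number of outliers is unknown. The second condition lets the test hold a list of $t$ indices and count to $n$.

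\subsubsection{Parameters of the Tests}
A register is a number of $O(\ell)$ bits. Each test uses $O(r)$ registers and $O(\log n)$ further bits. Set
\begin{align*}
r:=\Big\lfloor\frac S{C_2\ell}\Big\rfloor,\quad q:=\min\{r,k\},\quad G:=\Big\lceil\frac kq\Big\rceil,\quad J_1:=\Big\lceil\frac M{\lfloor r/q\rfloor}\Big\rceil,\quad J_2:=\Big\lceil\frac Mr\Big\rceil,
\end{align*}
and $b:=J_1J_2\lceil(Mk/\eps)^{C_1}\rceil$. The constants $C_1,C_2,C_0$ are chosen large, in this order. In particular, $r\ge t$.

Partition $\cX$ into groups $\cX_1,\ldots,\cX_G$ of at most $q$ symbols. Partition $[M]$ into $J_1$ \emph{small batches} of at most $\lfloor r/q\rfloor$ sequences, and also into $J_2$ \emph{large batches} of at most $r$ sequences. Then $r$ registers can count the symbols of one group in a small batch, or keep one sum for each sequence of a large batch. For distributions $W,U$, define
\begin{align*}
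h_g(W,U)^2:=\sum_{x\in\cX_g}\big(\sqrt{W(x)}-\sqrt{U(x)}\big)^2,\qquad
f_g[W,U](x):=\frac{W(x)-U(x)}{W(x)+U(x)}\,\mathbf 1\{x\in\cX_g\},
\end{align*}
with $0/0:=0$. Note that $\sum_gh_g^2=h^2$. A \emph{rounded} number is rounded down to a multiple of $1/b$.

\subsubsection{Voting}
We use a weighted form of the majority vote of \cite{bm}. The test keeps a set, called the leader, and a counter $w$ that starts at $0$. A vote is a set $\cC$ with a weight $x\ge0$. If $\cC$ is the leader, add $x$ to $w$. Otherwise subtract $x$ from $w$, and if $w$ becomes negative, make $\cC$ the leader and replace $w$ by $-w$.

Fix $\cB$, and consider the quantity that equals $w$ if $\cB$ leads and $-w$ otherwise. A vote for $\cB$ raises it by $x$, and any other vote lowers it by at most $x$. Hence $\cB$ is the final leader whenever its \emph{net vote}, the total weight for $\cB$ minus the total weight for all other sets, is positive.

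\subsubsection{A Direct Sum Inequality}
All converses use one family of distributions. Let $m:=\lfloor k/2\rfloor\ge k/3$ and $\theta:=3\eps\le1/2$. Identify $2m$ of the symbols with pairs $(x,\xi)\in[m]\times\{\pm1\}$. For $u\in[-2,2]^m$, let
\begin{align}
\Pi_u(x,\xi):=\frac{1+\theta\xi u_x}{2m}.
\end{align}
Thus $\Pi_0$ is uniform on these symbols. If $u,u'\in[-1,1]^m$ and $u-u'\in\{\pm1\}^m$, then $h(\Pi_u,\Pi_{u'})^2\ge\theta^2/(4+4\theta)\ge\eps^2$, so the pair lies in $\cP_\eps$.

\begin{lemma}\label{lem:hide}
Consider a machine with at most $2^S$ states that runs for $L$ steps. In each step, it reads one symbol from each of $J$ independent i.i.d.\ sequences, all at once, and updates its state by a Markov kernel that may depend on the step. Let $\bQ$ be the law of the final state when all sequences have distribution $\Pi_0$. Let $\bar\bP_i$ be its law when sequence $i$ has distribution $\Pi_\sigma$ instead, where $\sigma$ is drawn once, uniformly from $\{\pm1\}^m$. Then
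\begin{align}\label{hide}
\sum_{i\in[J]}D(\bQ\|\bar\bP_i)\le\frac{6\theta^2LS}m.
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:hide}. The right side does not depend on $J$. Moreover, the law without outliers is the \emph{first} argument of each relative entropy. This is the direction needed to bound the exponent of missing an outlier.

\subsection{Low Memory Fixed-length Test}
\subsubsection{Test Design and Intuition}
The test is given in Algorithm~\ref{alg:fix}. One execution of steps 2--6 is a \emph{round}.

\begin{algorithm}[t]
\caption{Fixed-length test with known number of outliers}
\label{alg:fix}
\begin{algorithmic}[1]
\For{each of $K:=\lfloor n/(4bG)\rfloor$ cycles and each $g\in[G]$}
\State \emph{Reference.} For $b$ slots, record the type $U$ of sequence $1$ on $\cX_g$.
\State \emph{Screening.} Visit each small batch for $b/J_1$ slots and record the types $\hat P_i$ of its sequences on $\cX_g$. Keep the set $\cR$ of the $t$ indices with the largest rounded values of $h_g(\hat P_i,U)$.
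\State \emph{Pooling.} For $b$ slots, record on $\cX_g$ the type $W$ of the pooled symbols of the sequences in $\cR$. Let $f:=f_g[W,U]$.
\State \emph{Scoring.} Visit each large batch for $b/J_2$ slots. Let $z_i$ be the average of the rounded values of $f$ over the symbols of sequence $i$. Keep the $t+1$ largest and the $t+1$ smallest scores with their indices.
\State Vote for the $t$ indices with the largest scores, with weight the gap between the $t$-th and $(t+1)$-th largest scores. Vote in the same way for the $t$ indices with the smallest scores.
\EndFor
\State \Return the leader, at the end of slot $n$.
\end{algorithmic}
\end{algorithm}

Screening compares each sequence with one reference, as the tests of \cite{dwz} do. It needs many registers per sequence, so each sequence is seen only briefly and $\cR$ is not reliable enough to be the output. However, it suffices that half of $\cR$ differ in distribution from sequence $1$, and this fails with an exponent about $t$ times larger. The function $f$ then separates the two distributions. Scoring needs only one register per sequence, so it can watch each sequence for much longer.

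\subsubsection{Theoretical Results and Discussions}
Define $\Psi_\fix(s):=\min\{1,s/M,ts/(Mk)\}$.
\begin{theorem}\label{th:fix}
Under \eqref{cond}, Algorithm~\ref{alg:fix} is an $S$-bit test. For every $(\PN,\PA)\in\cP_\eps$ and every $\cB$ of size $t$, its error probability is at most $\exp\{-cn\,h(\PN,\PA)^2\,\Psi_\fix(S/\ell)\}$. Moreover,
\begin{align}\label{fixall}
c\eps^2\Psi_\fix(S/\ell)\le E_\fix(S)\le C\eps^2\min\Big\{1,\frac SM,\frac{t^2S}{Mk}\Big\}.
\end{align}
If $\eps\le(Mk)^{-6}$, then also $E_\fix(S)\le C\eps^2\Psi_\fix(S)$.
\end{theorem}
Achievability is proved in Appendix~\ref{app:fix}, and the converses in Appendices~\ref{app:conv} and~\ref{app:small}.

We make two remarks. Firstly, on a fixed alphabet, which is the setting of \cite{dwz}, the optimal exponent is $\eps^2\min\{1,S/M\}$ up to the logarithmic factor, for all $t$ and $\eps$. A fixed-length test with $o(M)$ bits therefore keeps a vanishing fraction of the unconstrained exponent. Secondly, many outliers reduce the memory that is needed. The exponent reaches the order $\eps^2$ with $O(M+Mk/t)$ registers, which can be far fewer than the $Mk$ registers that hold the types.

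\subsection{Low Memory Sequential Test}
\subsubsection{Test Design and Intuition}
The test is given in Algorithm~\ref{alg:seq}. It guesses a set and then tries to confirm the guess by watching only $2t+1$ sequences. A wrong guess of size $t$ contains a nominal sequence, and so does any set of $t+1$ other sequences. Confirming a wrong guess thus requires two nominal sequences to look different for a long time.

\begin{algorithm}[t]
\caption{Sequential test with known number of outliers}
\label{alg:seq}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:fix} for $\lfloor n/4\rfloor$ slots to obtain a set $\cC$ of size $t$.
\State Let $\cC'$ consist of the first $t+1$ indices outside $\cC$. Set $\Lambda:=0$.
\For{each of $K:=\lfloor n/(8bG)\rfloor$ cycles and each $g\in[G]$}
\State For $b$ slots, record on $\cX_g$ the types $W$ and $U$ of the first sequences of $\cC$ and of $\cC'$. Let $f$ be $f_g[W,U]$, rounded.
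\State For $b$ more slots, let $A_i$ be the sum over the symbols of sequence $i$ of $f/2-f^2/4$ if $i\in\cC$, and of $-f/2-f^2/4$ if $i\in\cC'$.
\State Add $\min_{i\in\cC}A_i+\min_{j\in\cC'}A_j$ to $\Lambda$.
\EndFor
\State If $\Lambda\ge Kb\eps^2/8$, stop and return $\cC$. Otherwise go to step 1.
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Results and Discussions}
Define $\Psi_\seq(s):=\min\{1,s/k\}$.
\begin{theorem}\label{th:seq}
Under \eqref{cond},
\begin{align}\label{seqall}
c\eps^2\Psi_\seq(S/\ell)\le E_\seq(S)\le C\eps^2\min\Big\{1,\frac{tS}k\Big\},
\end{align}
and Algorithm~\ref{alg:seq} achieves the lower bound. If $\eps\le(Mk)^{-6}$, then also $E_\seq(S)\le C\eps^2\Psi_\seq(S)$.
\end{theorem}
Achievability is proved in Appendix~\ref{app:seq}, and the converses in Appendices~\ref{app:conv} and~\ref{app:small}.

Theorems~\ref{th:fix} and~\ref{th:seq} establish a benefit of sequentiality between optimal tests. Let $t$ be bounded and $S$ be of order $k\ell$. Then $E_\seq(S)$ is of order $\eps^2$, while $E_\fix(S)=O(\eps^2\ell/M)$. With unlimited memory, the two differ by at most a constant factor. Our stopping time constraint is imposed on $\cP_\eps$ only. The sequential tests of \cite{dwz} have a similar restriction, since their thresholds must lie below the separation of the two distributions.

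\section{Main Results for the Case of Unknown Number of Outliers}
\subsection{Test Design and Intuition}
One fixed-length test, given in Algorithm~\ref{alg:un}, serves both settings. It estimates the squared Hellinger distance from each sequence to sequence $1$, one group of symbols at a time. The true value is either $0$ or at least $\eps^2$.

\begin{algorithm}[t]
\caption{Test with unknown number of outliers}
\label{alg:un}
\begin{algorithmic}[1]
\For{each of $K:=\lfloor n/(bGJ_1)\rfloor$ cycles}
\For{each small batch}
\State For each $g\in[G]$, record for $b$ slots the types $\hat P_{i,g}$ on $\cX_g$ of sequence $1$ and of the sequences of the batch. Let $s_i$ be the sum over $g$ of the rounded values of $h_g(\hat P_{i,g},\hat P_{1,g})^2$.
\State Label $i$ \emph{far} if $s_i>\eps^2/4$ and \emph{near} otherwise. During the cycle, store the first $T+1$ indices of each label.
\EndFor
\State If one label has at most $T$ indices, vote for that set, which may be empty, with weight $1$.
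\EndFor
\State \Return the leader, at the end of slot $n$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results and Discussions}
Define $\Psi_\un(s):=\min\{1,s/(Mk)\}$.
\begin{theorem}\label{th:un}
Under \eqref{cond},
\begin{align}\label{unall}
c\eps^2\Psi_\un(S/\ell)\le E^\un_\fix(S)\le E^\un_\seq(S)\le C\eps^2\Psi_\un(S),
\end{align}
and Algorithm~\ref{alg:un} achieves the lower bound. Furthermore, the following holds for all $n$ and $S$. Suppose that an $S$-bit test has $\bE_\emptyset[\tau]\le n$ and false alarm probability at most $1/4$ when $\PN=\Pi_0$. Then there are $i\in[M]$ and $\PA$ with $(\Pi_0,\PA)\in\cP_\eps$ such that
\begin{align}\label{fr}
\bP_{\{i\}}\{\Phi=\mathrm H_\emptyset\}\ge\exp\Big\{-2-\frac{1300\,n\eps^2S}{Mk}\Big\}.
\end{align}
\end{theorem}
Achievability is proved in Appendix~\ref{app:un}, and the converse in Appendix~\ref{app:conv}.

We make three remarks. Firstly, the types cannot be compressed by more than a logarithmic factor. Any test that keeps a constant fraction of the unconstrained exponent needs $\Omega(Mk)$ bits. By \eqref{fr}, this remains true if false alarms are tolerated with probability $1/4$.

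Secondly, sequentiality now improves the exponent by at most a factor $O(\ell)$.

Thirdly, Theorems~\ref{th:seq} and~\ref{th:un} quantify the penalty of not knowing the number of outliers. A sequential test that is promised exactly one outlier reaches the order $\eps^2$ with $O(k\ell+\log n)$ bits. If it is promised at most one outlier, it needs $\Omega(Mk)$ bits. The claim that a given sequence is an outlier can be checked on three sequences, whereas the claim that there is none concerns all $M$.

\section{Conclusion}
We studied OHT with limited memory in all four standard settings. With an unknown number of outliers, we determined the optimal exponent up to one logarithmic factor. With a known number, we did the same when $t$ or $k$ is bounded or $\eps$ is small. The converses apply to all tests, so the benefit of sequentiality and the penalty of not knowing the number of outliers are properties of the problem.

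Two questions remain open. We have not removed the logarithmic factor or identified the constants. Also, when $t$ is known, both $t$ and $k$ are large, and $\eps>(Mk)^{-6}$, our bounds can differ by a further factor of up to $\min\{t,k\}$. We do not know which side is loose in that range.

\appendix
\subsection{Proof of Theorem~\ref{th:fix} (Achievability)}\label{app:fix}
In Appendices~\ref{app:fix}--\ref{app:un}, fix $\cB$ and a pair in $\cP_\eps$. Let $P_i$ be the distribution of sequence $i$, and put $\eta:=h(\PN,\PA)$ and $\eta_g:=h_g(\PN,\PA)$. We regard each type as a distribution on all of $\cX$, although only its restriction to one group is stored.

Each test stores $O(r)$ indices, counts and sums. These are multiples of $1/(4b^2)$ of size at most $Mb$, so each takes $O(\ell)$ bits. The clock, $w$ and $\Lambda$ take $O(\log n)$ bits, where Algorithm~\ref{alg:seq} resets its clock in step 1. Hence all three tests fit in $S$ bits.

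We use three facts. First, let $\hat P$ be the type of $L\le b$ i.i.d.\ symbols from $P$. There are at most $(b+1)^k$ types, and a type $Q$ has probability at most $e^{-LD(Q\|P)}$~\cite[Ch.~11]{ct}. Thus
\begin{align}\label{types}
\bE\exp\{L\,h(\hat P,P)^2\}\le(b+1)^k.
\end{align}
Second, $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$. So for $|f|\le1$,
\begin{align}\label{lin}
|\ip f{Q-P}|\le2\|f\sqrt P\|\,h(P,Q)+h(P,Q)^2.
\end{align}
Third, $W+U\le(\sqrt W+\sqrt U)^2\le2(W+U)$. So $f=f_g[W,U]$ satisfies
\begin{align}\label{tri}
h_g(W,U)^2\le\ip f{W-U}=\ip{f^2}{W+U}\le2h_g(W,U)^2.
\end{align}

\subsubsection{One Round}
Let $\hat P_i'$ and $\hat P_i''$ be the types of sequence $i$ during pooling and during its visit in scoring. Define the deviation of the round by
\begin{align*}
\omega:=h(U,P_1)^2+\frac1t\sum_{i\in[M]}h(\hat P_i,P_i)^2+\frac1t\sum_{i\in\cR}h(\hat P'_i,P_i)^2+\sum_{i\in[M]}h(\hat P''_i,P_i)^2+\frac1b.
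\end{align*}
We claim that, for every realization, the net vote $\Gamma$ of the round for $\cB$ satisfies
\begin{align}\label{net}
\Gamma\ge\eta_g^2/64-C_3\omega.
\end{align}
Write $P:=P_1$, and let $P'$ be the other of the two distributions. Let $\alpha$ be the fraction of $\cR$ with distribution $P'$. Put $\bar P:=P+\alpha(P'-P)$ and $d:=h_g(W,U)$. By convexity, $h(W,\bar P)^2\le\omega$. We first show that
\begin{align}\label{screen}
\eta_g\le4d+8\sqrt\omega.
\end{align}

Suppose that $\alpha\ge1/2$. Since $\sqrt{\bar P}+\sqrt P\le2(\sqrt{P'}+\sqrt P)$, we have $|\sqrt{\bar P}-\sqrt P|\ge\frac\alpha2|\sqrt{P'}-\sqrt P|$ pointwise. Hence $\eta_g/4\le h_g(\bar P,P)\le d+2\sqrt\omega$.

Suppose that $\alpha<1/2$. At least $t$ sequences have distribution $P'$. So there are more than $t/2$ disjoint pairs $(i,j)$ with $i\in\cR$, $P_i=P$, $j\notin\cR$ and $P_j=P'$. For each pair, $h_g(\hat P_j,U)\le h_g(\hat P_i,U)+1/b$, and the triangle inequality gives
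\begin{align*}
\eta_g\le2h(U,P)+h(\hat P_i,P_i)+h(\hat P_j,P_j)+1/b.
\end{align*}
Squaring and averaging over the pairs gives $\eta_g^2\le16\omega$. This proves \eqref{screen}.

By \eqref{tri}, both $\|f\sqrt U\|$ and $\|f\sqrt W\|$ are at most $\sqrt2d$. Applying \eqref{lin} to $P-U$ and to $\bar P-W$, we obtain
\begin{align}\label{sig}
|\ip f{P'-P}|\ge\ip f{\bar P-P}\ge d^2-6d\sqrt\omega-2\omega.
\end{align}
Since $f$ vanishes outside $\cX_g$, \eqref{screen} gives $\|f\sqrt{P_i}\|\le\sqrt2d+\sqrt\omega+\eta_g\le6d+9\sqrt\omega$ for every $i$. Therefore, by \eqref{lin} and the rounding error $1/b\le\omega$,
\begin{align}\label{noise}
\delta:=\max_i|z_i-\ip f{P_i}|\le12d\sqrt\omega+20\omega.
\end{align}

A set of size $t$ other than $\cB$ contains a nominal sequence. So does its complement, because $M-t>t$. Thus each wrong vote has weight at most $2\delta$. If $|\ip f{P'-P}|>2\delta$, one of the two votes is for $\cB$ and has weight at least $|\ip f{P'-P}|-2\delta$. In all cases, \eqref{sig} and \eqref{noise} give
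\begin{align*}
\Gamma\ge|\ip f{P'-P}|-6\delta\ge d^2-78d\sqrt\omega-122\omega\ge d^2/2-C\omega.
\end{align*}
By \eqref{screen}, $d^2\ge\eta_g^2/32-4\omega$. This proves \eqref{net}.

\subsubsection{Error Probability}
Let $\kappa:=\min\{t/J_1,1/J_2\}\in[1/M,1]$. In $b\kappa\omega$, the coefficient of each squared distance is at most the number of symbols in the corresponding type. There are at most $3M$ types. They use disjoint symbols, and $\cR$ is determined before pooling begins. Hence \eqref{types} gives $\bE e^{b\kappa\omega}\le3(b+1)^{3Mk}$.

The rounds are independent and $\sum_g\eta_g^2=\eta^2$. By \eqref{net}, an error requires the deviations of the $KG$ rounds to sum to at least $K\eta^2/(64C_3)$. By Markov's inequality, this has probability at most
\begin{align*}
\big(3(b+1)^{3Mk}\big)^{KG}\exp\Big\{-\frac{Kb\kappa\eta^2}{64C_3}\Big\}\le\exp\Big\{-\frac{Kb\kappa\eta^2}{128C_3}\Big\}\le\exp\Big\{-\frac{cn\kappa\eta^2}G\Big\}.
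\end{align*}
The first inequality holds for large $C_1$, and the second uses $K\ge n/(8bG)$.

If $r\ge k$, then $G=1$, $J_1\le1+2Mk/r$ and $J_2\le1+M/r$, so $\kappa/G\ge\Psi_\fix(r)/3$. If $r<k$, then $G\le2k/r$ and $J_1=M$. Since $r\ge t$, we then have $\kappa\ge t/(2M)$ and $\kappa/G\ge tr/(4Mk)$. In both cases $\kappa/G\ge c\Psi_\fix(S/\ell)$, which completes the proof.

\subsection{Proof of Theorem~\ref{th:seq} (Achievability)}\label{app:seq}
Call one pass through Algorithm~\ref{alg:seq} an attempt. Attempts are i.i.d.\ and last at most $n/2$ slots. By Appendix~\ref{app:fix} and \eqref{cond}, the guess equals $\cB$ with probability at least $0.9$.

\subsubsection{Wrong Guess}
Condition on a guess $\cC\ne\cB$, and fix nominal sequences $i\in\cC$ and $j\in\cC'$. In a slot of step 5, let $X_i,X_j$ be their symbols and put $Z:=(f(X_i)-f(X_j))/2$. The slot adds at most $Z-Z^2/2$ to $A_i+A_j$. Given the past, $Z$ is symmetric, so conditionally
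\begin{align*}
\bE e^{Z-Z^2/2}=\bE\big[\cosh(Z)e^{-Z^2/2}\big]\le1.
\end{align*}
The counter $\Lambda$ is at most the sum of $A_i+A_j$ over all rounds. Hence $\bE e^\Lambda\le1$, and the guess is confirmed with probability at most $e^{-Kb\eps^2/8}$.

\subsubsection{Correct Guess}
Condition on $\cC=\cB$, and consider a round with group $g$. Let $f_*:=f_g[\PA,\PN]$. For $i\in\cC$ and $j\in\cC'$, \eqref{tri} and $|f-f_*|\le2$ give
\begin{align*}
\frac1b\bE[A_i+A_j\mid f]=\frac14\ip{f_*^2-(f-f_*)^2}{\PA+\PN}\ge\frac{\eta_g^2}4-\frac12\ip{|f-f_*|}{\PA+\PN}.
\end{align*}
Before rounding, $f(W+U)=W-U$ on $\cX_g$. This implies $|f-f_*|(\PA+\PN)\le2|W-\PA|+2|U-\PN|$. So the subtracted term is at most $\|W-\PA\|_1+\|U-\PN\|_1+1/b$, whose mean is at most $2\sqrt{k/b}+1/b$. Also, each $A_i$ has conditional variance at most $b$.

Therefore the round adds at least $b\eta_g^2/4-R$ to $\Lambda$, where $R\ge0$ and
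\begin{align*}
\bE R\le(2\sqrt k+M+1)\sqrt b\le\frac{b\eps^2}{80G}.
\end{align*}
By Markov's inequality, the sum of these terms $R$ over all rounds is at most $Kb\eps^2/8$ with probability at least $0.9$. The guess is then confirmed.

Each attempt thus stops the test with probability at least $0.81$. It follows that $\bE_\cB[\tau]\le n$, and that the error probability is at most $2e^{-Kb\eps^2/8}\le e^{-cn\eps^2/G}$. Finally, $1/G\ge c\Psi_\seq(S/\ell)$.

\subsection{Proof of Theorem~\ref{th:un} (Achievability)}\label{app:un}
Sequence $1$ is always labeled near. Fix a cycle and $i\ne1$. For $j\in\{1,i\}$, let $\omega_j:=\sum_gh(\hat P_{j,g},P_j)^2$, computed during the visit to the batch of $i$. By the triangle inequality in $\mathbb R^k$, the square root of $s_i$ before rounding is within $\sqrt{\omega_1}+\sqrt{\omega_i}$ of $h(P_i,P_1)$. The latter is $0$ or at least $\eps$.

Rounding changes $s_i$ by at most $G/b\le\eps^2/20$. So a wrong label requires $\sqrt{\omega_1}+\sqrt{\omega_i}\ge\eps/3$, and hence $\omega_1+\omega_i\ge\eps^2/18$. If all labels are right, the cycle votes for $\cB$, because $|\cB|\le T<M/2$. By \eqref{types}, a cycle fails to do so with probability at most
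\begin{align*}
p:=M(b+1)^{2kG}e^{-b\eps^2/18}\le\tfrac14e^{-b\eps^2/20}.
\end{align*}
An error requires at least $K/2$ failed cycles. Its probability is at most $(4p)^{K/2}\le\exp\{-cn\eps^2/(GJ_1)\}$. Since $GJ_1\le3\max\{1,Mk/r\}$, the lower bound in \eqref{unall} follows.

\subsection{Proof of Lemma~\ref{lem:hide} (Direct Sum Inequality)}\label{app:hide}
We use two elementary bounds. Relative entropy is at most the $\chi^2$ divergence. So for $u\in[-2,2]^m$ and $u'\in[-1,1]^m$,
\begin{align}\label{chi}
D(\Pi_u\|\Pi_{u'})\le\frac{\theta^2}m\sum_x\frac{(u_x-u'_x)^2}{1-\theta^2(u'_x)^2}\le\frac{2\theta^2}m\|u-u'\|^2.
\end{align}
Next, let $\sigma$ be a vector of independent uniform signs and let $Y$ be any random variable. Pinsker's inequality and independence give
\begin{align}\label{pinsker}
\bE\big\|\bE[\sigma\mid Y]\big\|^2\le2\sum_xI(\sigma_x;Y)\le2I(\sigma;Y).
\end{align}

\subsubsection{The Auxiliary Process}
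Draw vectors $\sigma_1,\ldots,\sigma_J$ independently and uniformly from $\{\pm1\}^m$. They stay fixed throughout. We define the input of the machine step by step.

Suppose that the process has been defined up to some step, and let $Y$ be the current state. For $\cA\subseteq[J]\setminus\{j\}$, put
\begin{align*}
\mu_j(\cA):=\bE[\sigma_j\mid Y,\sigma_\cA],\qquad V_j(\cA):=\bE\|\mu_j(\cA)\|^2,
\end{align*}
where expectations refer to the process defined so far. Draw a fresh uniform ordering $\pi$ of $[J]$, and let $\cA_j$ be the set of predecessors of $j$. Given $(\sigma_{[J]},Y,\pi)$, draw the next symbols independently as
\begin{align}
X_j\sim\Pi_{\sigma_j-\mu_j(\cA_j)},\qquad j\in[J].
\end{align}
Feed $X=(X_1,\ldots,X_J)$ to the machine.

The symbols $X_{\cA_j}$ are generated from $(Y,\pi,\sigma_{\cA_j})$ alone. Given this triple, they are therefore independent of $(\sigma_{[J]},X_j)$. Moreover, $\Pi_u$ is affine in $u$. This has two consequences.
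\begin{enumerate}
\item[(a)] Given $(Y,\pi,\sigma_{\cA_j},X_{\cA_j})$, the symbol $X_j$ has law $\Pi_0$.
\item[(b)] Given $\sigma_i$ in addition, $X_j$ has law $\Pi_u$. Here $u=\sigma_i-\mu_i(\cA_i)$ if $j=i$, and $u=\mu_j(\cA_j\cup\{i\})-\mu_j(\cA_j)$ if $j\ne i$. In particular, $u=0$ if $i\in\cA_j$.
\end{enumerate}
By (a), applied in the order $\pi$, the vector $X$ has law $\Pi_0^{\otimes J}$ given $Y$. By induction, the state at every step has the same law as without outliers. In particular, the final state has law $\bQ$.

\subsubsection{Comparison with One Outlier}
Let $D_i(s)$ be the relative entropy between two laws of a pair consisting of a sign vector and the state after $s$ steps. The first is that of the auxiliary process, with sign vector $\sigma_i$. The second is that of the real process in which sequence $i$ is the outlier, with sign vector $\sigma$. Then $D_i(0)=0$ and $D(\bQ\|\bar\bP_i)\le D_i(L)$.

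In the real process, given the pair, the next symbols are independent. Their laws are $\Pi_\sigma$ in position $i$ and $\Pi_0$ elsewhere. Both processes update the state by the same kernel. By the chain rule and data processing, $D_i(s+1)-D_i(s)$ is at most the mean relative entropy between the auxiliary law of $X$ given $(Y,\sigma_i)$ and this product law with $\sigma=\sigma_i$.

By convexity, conditioning also on $\pi$ can only increase this quantity. Expand it by the chain rule in the order $\pi$. In the term for $X_j$, condition also on $\sigma_{\cA_j}$, again by convexity. Each term is then described by (b). By orthogonality of conditional expectations,
\begin{align*}
\bE\|\mu_j(\cA\cup\{i\})-\mu_j(\cA)\|^2=V_j(\cA\cup\{i\})-V_j(\cA).
\end{align*}
Applying \eqref{chi} and summing over $i$, we obtain
\begin{align}\label{incr}
\sum_i\big(D_i(s+1)-D_i(s)\big)\le\frac{2\theta^2}m\sum_j\bE_\pi\Big[V_j(\cA_j)+\sum_{i\notin\cA_j\cup\{j\}}\big(V_j(\cA_j\cup\{i\})-V_j(\cA_j)\big)\Big].
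\end{align}

\subsubsection{Summation}
Let $v_j(a)$ be the average of $V_j(\cA)$ over the subsets of $[J]\setminus\{j\}$ of size $a$. The size of $\cA_j$ is uniform on $\{0,\ldots,J-1\}$, and given its size, $\cA_j$ is uniform. So the inner sum in \eqref{incr} has mean
\begin{align*}
\frac1J\sum_{a=0}^{J-2}(J-1-a)\big(v_j(a+1)-v_j(a)\big)=\frac1J\sum_{a=1}^{J-1}\big(v_j(a)-v_j(0)\big)\le\bE_\pi V_j(\cA_j).
\end{align*}
Since $\sigma_j$ is independent of $\sigma_\cA$, \eqref{pinsker} gives $V_j(\cA)\le2I(\sigma_j;Y\mid\sigma_\cA)$. For each fixed ordering, the chain rule then yields
\begin{align*}
\sum_jV_j(\cA_j)\le2I(\sigma_{[J]};Y)\le2S\log2.
\end{align*}
Thus the right side of \eqref{incr} is at most $8(\log2)\theta^2S/m\le6\theta^2S/m$. Summing over the $L$ steps proves \eqref{hide}.

\subsection{Proof of Theorems~\ref{th:fix}--\ref{th:un} (Converses for Every Separation)}\label{app:conv}
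Data processing gives $D(\bQ\|\bP)\ge-\bQ(\cE)\log\bP(\cE)-\log2$ for any event $\cE$. Hence
\begin{align}\label{cm}
-\log\bP(\cE)\le2+2D(\bQ\|\bP)\quad\text{whenever }\bQ(\cE)\ge1/2.
\end{align}
For a fixed-length test, let $\bar\bP_1,\ldots,\bar\bP_J$ be laws of the final state under $J\ge2$ distinct sets of outliers. Each may be a mixture over pairs in $\cP_\eps$. Let $\bQ$ be any law of the final state. At most one of the $J$ decisions has $\bQ$-probability above $1/2$. Among the others, choose the $j$ with the smallest $D(\bQ\|\bar\bP_j)$, and apply \eqref{cm} to its error event. This gives
\begin{align}\label{sel}
-\log\beta(\Phi)\le2+\frac4J\sum_jD(\bQ\|\bar\bP_j).
\end{align}

For a sequential test, the final state means the state after $4n$ slots. We may assume that the error probability is at most $1/4$. By Markov's inequality, the final state then carries the correct decision with probability at least $1/2$. Under \eqref{cond}, $n\eps^2\ge Mk$, so additive constants are absorbed into $C$.

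\subsubsection{The Bound $C\eps^2$}
Fix $\PN=\Pi_0$ and any $\PA=\Pi_\sigma$. Take two hypotheses that differ in at most two sequences. By \eqref{chi}, the relative entropy between them over $4n$ slots is at most $16n\theta^2$. By \eqref{cm}, all four exponents are at most $C\eps^2$.

\subsubsection{Unknown Number of Outliers}
Apply Lemma~\ref{lem:hide} with $J=M$ and $L=4n$. Some $i$ has $D(\bQ\|\bar\bP_i)\le24\theta^2nS/(Mm)\le648n\eps^2S/(Mk)$. Under $\bQ$, the final state carries the decision $\mathrm H_\emptyset$ with probability at least $1/2$. By \eqref{cm}, \eqref{fr} holds on average over $\PA=\Pi_\sigma$, and hence for some $\sigma$. This completes the proof of Theorem~\ref{th:un}.

\subsubsection{Fixed-length Tests with Known Number of Outliers}
Let $J:=\lfloor M/t\rfloor\ge2$, and consider the sets $\cB_j:=\{j,J+j,\ldots,(t-1)J+j\}$ for $j\in[J]$. The first $tJ$ symbols of a slot form $t$ consecutive vectors, each with one symbol from every $\cB_j$. The other symbols have law $\Pi_0$ under all these hypotheses and can be absorbed into the kernels. So Lemma~\ref{lem:hide} applies with $L=nt$. By \eqref{sel} and $J\ge M/(2t)$,
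\begin{align*}
-\log\beta(\Phi)\le2+\frac{24\theta^2ntS}{Jm}\le\frac{Cn\eps^2t^2S}{Mk}.
\end{align*}

For the term $S/M$, take $\PN=\Pi_0$ and $\PA=\Pi_{(1,\ldots,1)}$, and consider the sets $[t-1]\cup\{i\}$ for $t\le i\le M$. Let $\bQ$ be the law with outliers $[t-1]$ only. Let $Y,Y'$ be the states before and after a slot, and let $\xi_i$ be the sign of the symbol of sequence $i$ in this slot. Put $\bar\xi_i:=\bE_\bQ[\xi_i\mid Y,Y']$.

Making $i$ an outlier multiplies the transition probability from $Y$ to $Y'$ by $1+\theta\bar\xi_i$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$ and $\bE_\bQ\bar\xi_i=0$, the slot adds at most $\theta^2\bE_\bQ\bar\xi_i^2$ to the relative entropy. The signs are independent of $Y$, so \eqref{pinsker} gives $\sum_{i\ge t}\bE_\bQ\bar\xi_i^2\le2S$. The relative entropies of the $M-t+1>M/2$ hypotheses thus sum to at most $2n\theta^2S$. By \eqref{sel}, $E_\fix(S)\le C\eps^2S/M$. This proves \eqref{fixall}.

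\subsubsection{Sequential Tests with Known Number of Outliers}
Take disjoint sets $\cB,\cC$ of size $t$. Let $\bar\bP_\cB$ and $\bar\bP_\cC$ be the corresponding laws with $\PN=\Pi_0$, $\PA=\Pi_\sigma$ and uniform $\sigma$. At each position in the stream, let $\nu(y)$ be the mean of $\sigma$ under $\bar\bP_\cC$ given that the current state $Y$ equals $y$.

Define an auxiliary process with its own uniform sign vector $\sigma'$. Draw the next symbol from $\Pi_{\nu(Y)}$ if its sequence is in $\cC$, from $\Pi_{\sigma'-\bE[\sigma'\mid Y]}$ if its sequence is in $\cB$, and from $\Pi_0$ otherwise. Given $Y$, this symbol has the same law as under $\bar\bP_\cC$. So the state always has the same law as under $\bar\bP_\cC$.

Compare the law of $(\sigma',Y)$ with that of $(\sigma,Y)$ under $\bar\bP_\cB$. By \eqref{chi} and \eqref{pinsker}, each symbol of a sequence in $\cB\cup\cC$ adds at most $4\theta^2S/m$ to the relative entropy. The other symbols add nothing. Hence the final states satisfy $D(\bar\bP_\cC\|\bar\bP_\cB)\le32n\theta^2tS/m$. Applying \eqref{cm} to the decision $\mathrm H_\cC$ proves \eqref{seqall}.

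\subsection{Proof of Theorems~\ref{th:fix} and~\ref{th:seq} (Converses for Small Separation)}\label{app:small}
Let $\eps\le(Mk)^{-6}$. We may assume that $S\le Mk$, since otherwise the bound $C\eps^2$ suffices. Divide time into blocks of $L:=mS\le n$ slots, padding the last block with slots that the test ignores.

\subsubsection{One Block}
Fix a block and a starting state $y$, and let $Y'$ be the state at the end of the block. For $u=(u_1,\ldots,u_M)\in[-1,1]^{Mm}$, let $p_u$ be the law of $Y'$ when sequence $i$ has distribution $\Pi_{u_i}$. In this part, expectations refer to $u=0$.

Let $Z_{i,x}$ be the number of symbols $(x,+1)$ minus the number of symbols $(x,-1)$ of sequence $i$ in the block. Put $\bar Z:=\bE[Z\mid Y']$ and $F_y:=\bE[\bar Z\bar Z^\top]$. We claim that
\begin{align}\label{fisher}
\|F_y\|\le S,\qquad\tr F_y\le10S^2,\qquad D(p_u\|p_{u'})\le4\theta^2(u-u')^\top F_y(u-u')+\theta^2/M.
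\end{align}

The first bound holds because the covariance matrix of $Z$ is $L/m=S$ times the identity.

For the second, every unit vector $a$ satisfies
\begin{align*}
\bE e^{a^\top Z}=\prod_i\Big(\frac1m\sum_x\cosh a_{i,x}\Big)^L\le e^S.
\end{align*}
Condition on a value of $Y'$, take $a$ parallel to $\bar Z$, and use Jensen's inequality. This gives $\|\bar Z\|\le S-\log p_0(Y')$. As there are at most $2^S$ states, $-\log p_0(Y')$ exceeds $S+x$ with probability at most $e^{-x}$. Hence $\tr F_y=\bE\|\bar Z\|^2\le4S^2+4S+2\le10S^2$.

For the third, let $\gamma:=\theta ML\le\theta(Mk)^2/2\le1/4$. The likelihood ratio of the block under $u$ against $0$ is a product of $ML$ factors in $[1-\theta,1+\theta]$. It is at least $1/2$, and it differs from $1+\theta u^\top Z$ by at most $e^\gamma-1-\gamma\le\gamma^2$. So $p_u/p_0$ is at least $1/2$ and is within $\gamma^2$ of $1+\theta u^\top\bar Z$. Bounding relative entropy by the $\chi^2$ divergence gives the claim with remainder $16\gamma^4\le\theta^4(Mk)^8\le\theta^2/M$.

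\subsubsection{Fixed-length Tests}
Let $\rho:=t/M$, and take $\PN=\Pi_{-\rho\sigma}$ and $\PA=\Pi_{(1-\rho)\sigma}$. Under $\mathrm H_\cB$, the parameter is $u'=v\otimes\sigma$ with $v_i:=\mathbf 1\{i\in\cB\}-\rho$. Let $\cB$ and $\sigma$ be uniform and independent. Then
\begin{align*}
\|\bE[u'u'^\top]\|=\|\bE[vv^\top]\|=\frac{t(M-t)}{M(M-1)}\le\rho.
\end{align*}
Let $\bQ$ be the law with $u=0$. Under $\bQ$, the starting state of each block does not depend on $(\cB,\sigma)$. By the chain rule and \eqref{fisher}, each block adds at most $41\theta^2\rho S^2$ to the relative entropy, on average over $(\cB,\sigma)$. There are at most $2n/(mS)$ blocks. By convexity and \eqref{sel}, applied to all $\binom Mt$ sets, $E_\fix(S)\le C\eps^2tS/(Mk)$. This completes the proof of Theorem~\ref{th:fix}.

\subsubsection{Sequential Tests}
Take $\PN=\Pi_0$ and $\PA=\Pi_\sigma$ with uniform $\sigma$. Let $\cB$ and $\cC$ be sets of size $t$ that differ by one exchange. Their parameters differ by $\sigma$ in one sequence and by $-\sigma$ in another. The quadratic form in \eqref{fisher} thus equals $\sigma^\top H_y\sigma$, where $H_y$ is positive semidefinite with $\|H_y\|\le2S$ and $\tr H_y\le20S^2$.

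Let $\lambda:=1/(8S)$, and let $\zeta$ be a standard Gaussian vector. Since $\cosh x\le e^{x^2/2}$,
\begin{align*}
\bE e^{\lambda\sigma^\top H_y\sigma}=\bE e^{\sqrt{2\lambda}\,\zeta^\top H_y^{1/2}\sigma}\le\bE e^{\lambda\zeta^\top H_y\zeta}=\det(\mathrm{Id}-2\lambda H_y)^{-1/2}\le e^{2\lambda\tr H_y}\le e^{5S}.
\end{align*}
Under $\mathrm H_\cC$, the starting state $Y$ of a block may depend on $\sigma$, but $I(\sigma;Y)\le S$. The variational formula for relative entropy, applied to the law of $\sigma$ given $Y$, therefore gives
\begin{align*}
\bE[\sigma^\top H_Y\sigma]\le\frac{5S+I(\sigma;Y)}\lambda\le48S^2.
\end{align*}
So each block adds at most $193\theta^2S^2$ to the relative entropy between $\mathrm H_\cC$ and $\mathrm H_\cB$, on average over $\sigma$. There are at most $8n/(mS)$ blocks. Applying \eqref{cm} to the decision $\mathrm H_\cC$ gives $E_\seq(S)\le C\eps^2S/k$. This completes the proof of Theorem~\ref{th:seq}.

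\end{document}
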